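\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{lm}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}

\title{\LARGE \bf Iterated-Logarithm Error Bounds for Kernel-Based Linear System Identification with Unknown Hyperparameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for kernel-based impulse response estimates have to account for hyperparameters that are tuned on the identification data. Yin and Smith did so by scaling a worst-case posterior standard deviation, but their scaling factor grows with the norm of the output, and the resulting intervals always contain zero. This paper shows that a factor of order $\sqrt{\ln(1/\delta)+\ln\ln n}$ suffices for the same estimator, where $n$ is the impulse response length and $\delta$ is the failure probability. The result holds for diagonal, tuned/correlated, and stable spline kernels, uniformly over inputs, data lengths, noise levels, and true hyperparameters. A matching lower bound shows that the iterated logarithm cannot be removed for any of the three kernels. A version that needs no hyperprior is also given, and its width converges to that of the bound with known hyperparameters.
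\end{abstract}

\section{Introduction}
The kernel-based method identifies a linear system by regularizing its impulse response with a stable kernel \cite{PD10,COL12}. When the kernel is read as the covariance of a Gaussian process (GP), the posterior covariance quantifies the estimation error. This quantification is exact only for the true hyperparameters. In practice they are replaced by a maximizer of the marginal likelihood, and the resulting bounds can be too optimistic.

The closest work on this problem is by Yin and Smith \cite{YS23}, who adapted an approach of Capone, Lederer, and Hirche \cite{CLH22} to stable kernels. They construct a credible set for the hyperparameters and scale the worst-case posterior standard deviation over it. In both papers, the scaling factor contains a norm of the output divided by the noise level. The simulations in \cite{YS23} omit this term, and improving the factor is posed there as an open direction.

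Other results address different questions. The construction of \cite{CLH22} is carried over to multi-task optimization in \cite{LHE23,LE25}. Recent finite-sample bounds such as \cite{SBKD26} take the regularizer as fixed and require a known bound on the true parameter. The Gaussian prior is relaxed to symmetric distributions in \cite{PCC18}. Asymptotic properties of the estimated hyperparameters are derived in \cite{JMLC22}, and the fully Bayesian regions studied in \cite{RPPC15} are calibrated to a chosen hyperprior. None of these works determines how large the scaling factor of the tuned estimator has to be.

This paper determines its order. The output norm in \cite[Theorem~1]{YS23} is replaced by a term of order $\sqrt{\ln(1/\delta)+\ln\ln n}$, which depends neither on the input nor on the true hyperparameters. This order is then shown to be necessary. Along the way, a uniform posterior covariance bound is obtained for stable spline kernels, which addresses the other direction raised in \cite{YS23}. The iterated logarithm relies on the structure of the identification problem: for general regression matrices, at least $\sqrt{\ln n}$ is needed.

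The proofs borrow three ideas. Likelihood ratios are controlled through Hellinger affinities on shells, as in \cite{WS95}. Suprema of polynomials are bounded through the dimension of the span of their powers, as in \cite{Bar02}. The lower bound uses the mechanism behind Hartigan's divergent likelihood ratio for normal mixtures \cite{Har85}. The main new step is a covering of the relevant hyperparameters by polylogarithmically many cells, on each of which the estimator is nearly polynomial.

\textit{Notation.} The Euclidean and spectral norms are written $\norm{\cdot}$, the Frobenius norm is $\norm{\cdot}_F$, and $\norm{x}_P^2=x^\top Px$. The unit vectors are $\mathbf e_0,\dots,\mathbf e_{n-1}$. The density of $\mathcal N(0,\Omega^{-1})$ is $\varphi_\Omega$, and $\mu_\delta$ is the $(1-\delta/2)$-quantile of $\mathcal N(0,1)$. The function $d(A,B)=\lVert\ln(A^{-1/2}BA^{-1/2})\rVert_F$ is a congruence-invariant metric on positive definite matrices \cite[Ch.~6]{Bha07}. The letter $C$ stands for absolute constants that may change between occurrences.

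\section{Kernel-Based Identification of Impulse Responses}

\subsection{Problem Statement}
The setting is that of \cite{YS23}. The data obey $y_t=\sum_{l=0}^{n-1}g_lu_{t-l}+v_t$ for $t=1,\dots,N$, with $u_t=0$ for $t\le0$. In vector form,
\begin{equation}
\mathbf y=\Phi\mathbf g+\mathbf v,\qquad \Phi_{t,l}=u_{t-l},\qquad \mathbf v\sim\mathcal N(0,\sigma^2I).
\end{equation}
The input is deterministic, $\sigma>0$ is known, and $\Phi$ has full column rank. Nothing is assumed about the conditioning of $\Phi$. The least-squares estimate $\hat{\mathbf g}^{\rm LS}$ has error covariance $\Sigma^{\rm LS}=\sigma^2(\Phi^\top\Phi)^{-1}$.

\subsection{The Kernel-Based Estimator}
Let $\mathbf g\sim\mathcal N(0,K(\eta_0))$ be independent of $\mathbf v$, where the kernel structure $K(\cdot)$ is known and $\eta_0$ is not. Probabilities refer to the joint law of $\mathbf g$ and $\mathbf v$. Fix an index $l$ and define
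\begin{gather*}
\Gamma=(\Sigma^{\rm LS})^{-1/2},\qquad \mathbf z=\Gamma\hat{\mathbf g}^{\rm LS},\qquad \mathbf a=\Gamma^{-1}\mathbf e_l,\\
P_\eta=I+\Gamma K(\eta)\Gamma,\qquad W_\eta=P_\eta^{-1}.
\end{gather*}
The values at $\eta_0$ are abbreviated as $K_0$, $P_0$, and $W_0$, so that $\mathbf z\sim\mathcal N(0,P_0)$. The posterior mean and covariance for hyperparameters $\eta$ are
\begin{equation}
\hat g_l(\eta)=\mathbf a^\top(I-W_\eta)\mathbf z,\quad
\Sigma(\eta)=\Gamma^{-1}(I-W_\eta)\Gamma^{-1}.
\label{eq:post}
\end{equation}
The error $\hat g_l(\eta_0)-g_l$ has law $\mathcal N(0,\Sigma_{l,l}(\eta_0))$ and is independent of $\mathbf y$.

\subsection{Kernels and Hyperparameter Estimation}
Let $\eta=(c,\lambda)\in\mathbb H=[0,\infty)\times[0,1]$. Throughout, $K$ is the diagonal (DI), tuned/correlated (TC), or stable spline (SS) kernel. For $0\le i\le j<n$ and with $0^0=1$, these are
\begin{gather*}
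K^{\rm DI}_{i,j}=c\lambda^j1_{\{i=j\}},\qquad K^{\rm TC}_{i,j}=c\lambda^j,\\
K^{\rm SS}_{i,j}=c\lambda^{2j}\left(\lambda^i/2-\lambda^j/6\right).
\end{gather*}
The log marginal likelihood, relative to its value at $\eta_0$, is
\[
\ell_\eta=\ln\frac{p(\mathbf y|\eta)}{p(\mathbf y|\eta_0)}=\ln\frac{\varphi_{W_\eta}(\mathbf z)}{\varphi_{W_0}(\mathbf z)}.
\]
It is continuous and tends to $-\infty$ as $c\to\infty$, uniformly in $\lambda$. The estimate $\hat\eta$ is any measurable maximizer over $\mathbb H$. In particular, $\ell_{\hat\eta}\ge0$.

\section{Error Bounds with an Iterated-Logarithm Factor}

\subsection{Pitfalls with the Existing Scaling Factor}
Let $\mathcal C\subseteq\mathbb H$ be a data-dependent set and $\bar\Sigma$ a data-dependent matrix such that
\begin{gather}
\hat\eta\in\mathcal C,\qquad \mathbb P(\eta_0\in\mathcal C)\ge1-\delta',\label{eq:set}\\
\Sigma(\eta)\preceq\bar\Sigma\preceq\Sigma^{\rm LS}\quad\text{for all }\eta\in\mathcal C,\label{eq:env}
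\end{gather}
and put $\sigma_l^2=\bar\Sigma_{l,l}$. Here $\eta_0$ may be fixed or drawn from a hyperprior. For a credible rectangle $\mathcal C$, \cite[Theorem~1]{YS23} states that
\begin{equation}
|\hat g_l(\hat\eta)-g_l|\le(\mu_\delta+2\norm{\mathbf z})\,\sigma_l
\label{eq:old}
\end{equation}
with probability at least $(1-\delta)(1-\delta')$. In the notation used there, $\norm{\mathbf z}=\norm{\mathbf y}_S/\sigma$. The proof bounds $\hat g_l(\hat\eta)$ and $\hat g_l(\eta_0)$ separately by
\begin{equation}
|\hat g_l(\eta)|\le\Sigma_{l,l}(\eta)^{1/2}\norm{\mathbf z},
\label{eq:cs}
\end{equation}
which is the Cauchy--Schwarz inequality applied to \eqref{eq:post}.

By \eqref{eq:cs}, the right-hand side of \eqref{eq:old} is at least $2|\hat g_l(\hat\eta)|$. The bound therefore never determines the sign of a coefficient, however many data are collected. Moreover, $\mathbb E\norm{\mathbf z}^2=n+\tr(\Phi K_0\Phi^\top)/\sigma^2$, so the factor grows with both the model length and the output energy.

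\subsection{Worst-Case Posterior Variances and Means}
Matrices satisfying \eqref{eq:env} on rectangles are given in \cite[Lemma~1]{YS23} for DI and TC kernels. The following lemma includes SS kernels.

\begin{lm}\label{lm:env}
If $c\le c_2$ and $0<\lambda_1\le\lambda\le\lambda_2<1$, then $K(c,\lambda)\preceq K(tc_2,\lambda_2)$, where $t=(\ln\lambda_1/\ln\lambda_2)^\gamma$ and $\gamma=0,1,4$ for DI, TC, and SS kernels, respectively.
\end{lm}
\begin{proof}
See Appendix~\ref{ap:ker}.
\end{proof}

Thus $\bar\Sigma=\Sigma(tc_2,\lambda_2)$ satisfies \eqref{eq:env} on the rectangle. Since $\bar\Sigma\preceq t\Sigma(c_2,\lambda_2)$, the resulting $\sigma_l^2$ is at most $t$ times the element-wise maximum of $\Sigma_{l,l}$ over the rectangle.

The same matrix also controls differences of posterior means. Write $\hat g_l(\eta)-\hat g_l(\eta_0)=\mathbf b_\eta^\top\mathbf z$, and for $\varepsilon\in(0,1]$ define
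\begin{gather*}
\mathbf b_\eta=(W_0-W_\eta)\mathbf a,\qquad \Omega_\eta=(W_0+W_\eta)/2,\\
w_\eta=\mathbf b_\eta^\top\Omega_\eta^{-1}\mathbf b_\eta+\varepsilon^2\Sigma_{l,l}(\eta).
\end{gather*}

\begin{lm}\label{lm:var}
If $\Sigma(\eta_0),\Sigma(\eta)\preceq\bar\Sigma\preceq\Sigma^{\rm LS}$, then
\[
\mathbf b_\eta^\top\Omega_\eta^{-1}\mathbf b_\eta\le2\left(2\bar\Sigma_{l,l}-\Sigma_{l,l}(\eta_0)-\Sigma_{l,l}(\eta)\right).
\]
\end{lm}
\begin{proof}
Let $E_0=\Gamma(\bar\Sigma-\Sigma(\eta_0))\Gamma$ and $E_1=\Gamma(\bar\Sigma-\Sigma(\eta))\Gamma$. By \eqref{eq:post}, $0\preceq E_0\preceq W_0$, $0\preceq E_1\preceq W_\eta$, and $\mathbf b_\eta=(E_0-E_1)\mathbf a$. For every vector $\xi$,
\begin{align*}
|\mathbf b_\eta^\top\xi|&\le\norm{\mathbf a}_{E_0}\norm{\xi}_{E_0}+\norm{\mathbf a}_{E_1}\norm{\xi}_{E_1}\\
&\le\norm{\mathbf a}_{E_0+E_1}\norm{\xi}_{2\Omega_\eta}.
\end{align*}
Taking $\xi=\Omega_\eta^{-1}\mathbf b_\eta$ gives the claim.
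\end{proof}

The next lemma is the central estimate. It shows that hyperparameters which move the posterior mean by many multiples of $\sqrt{w_\eta}$ must have low likelihood. Let $d_\eta=d(W_0,W_\eta)$.

\begin{lm}\label{lm:unif}
There is an absolute constant $C_0$ with the following property. For $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$, let
\begin{equation}
L=\ln(1/\alpha)+23\ln\ln(3n/\varepsilon)+C_0.
\label{eq:L}
\end{equation}
For every $\eta_0\in\mathbb H$, with probability at least $1-\alpha$, all $\eta\in\mathbb H$ satisfy
\begin{equation}
R_\eta:=L-\frac{\ell_\eta}2-\frac{d_\eta}8\ge0,\qquad(\mathbf b_\eta^\top\mathbf z)^2\le20R_\eta w_\eta.
\label{eq:unif}
\end{equation}
\end{lm}
\begin{proof}
See Appendices~\ref{ap:cells} and~\ref{ap:unif}.
\end{proof}

\subsection{Improved Stochastic Error Bounds}
Let $\zeta_l=1-\inf_{\eta\in\mathcal C}\Sigma_{l,l}(\eta)/\sigma_l^2\in[0,1]$ be the relative spread of the posterior variance over $\mathcal C$, with $\zeta_l=0$ if $\sigma_l=0$. The main result follows.

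\begin{thm}\label{thm:main}
Suppose that \eqref{eq:set} and \eqref{eq:env} hold, and let $L$ be given by \eqref{eq:L}. Then
\[
\mathbb P\left(|\hat g_l(\hat\eta)-g_l|\le\bar\mu\sigma_l\right)\ge(1-\delta)(1-\delta'-\alpha),
\]
where
\[
\bar\mu=\mu_\delta+\min\{\kappa_l,2\norm{\mathbf z}\},\quad\kappa_l=\sqrt{20L(4\zeta_l+\varepsilon^2)}.
\]
In particular, $\varepsilon=1$ gives
\begin{equation}
\bar\mu\le\mu_\delta+10\sqrt{\ln(1/\alpha)+23\ln\ln(3n)+C_0}.
\label{eq:main}
\end{equation}
\end{thm}
\begin{proof}
Let $\mathcal E$ be the event that $\eta_0\in\mathcal C$ and \eqref{eq:unif} holds. Lemma~\ref{lm:unif} applies to each value of $\eta_0$, so $\mathbb P(\mathcal E)\ge1-\delta'-\alpha$, with or without a hyperprior. On $\mathcal E$, Lemma~\ref{lm:var} gives
\begin{equation}
w_\eta\le(4\zeta_l+\varepsilon^2)\sigma_l^2\quad\text{for all }\eta\in\mathcal C.
\label{eq:w}
\end{equation}
Since $\ell_{\hat\eta}\ge0$, we have $R_{\hat\eta}\le L$, and hence $|\hat g_l(\hat\eta)-\hat g_l(\eta_0)|\le\kappa_l\sigma_l$. By \eqref{eq:cs}, this difference is also at most $2\norm{\mathbf z}\sigma_l$.

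The event $\mathcal E$ is determined by $(\eta_0,\mathbf y)$. Given these, $|\hat g_l(\eta_0)-g_l|\le\mu_\delta\Sigma_{l,l}(\eta_0)^{1/2}$ holds with probability at least $1-\delta$. On $\mathcal E$ we have $\Sigma_{l,l}(\eta_0)\le\sigma_l^2$, and the triangle inequality completes the proof.
\end{proof}

\begin{rmk}
The confidence level $(1-\delta)(1-\delta')$ of \eqref{eq:old} is recovered by using $\delta/2$ in place of $\delta$ and $\alpha=\delta(1-\delta')/2$. The probability in Theorem~\ref{thm:main} is over the data as well; it is not conditional on $\mathbf y$.
\end{rmk}

\begin{rmk}
The proofs use no property of $\mathbf a$, so the theorem holds for any fixed linear functional of $\mathbf g$, such as a step response sample. It also covers other tuning rules, including cross-validation. If the selected point of $\mathcal C$ has log marginal likelihood $x$ below the maximum, it suffices to replace $L$ by $L+x/2$.
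\end{rmk}

\subsection{Selecting the Set without a Hyperprior}
The constants in \eqref{eq:main} are not optimized and $C_0$ is not evaluated, so \eqref{eq:main} is a statement about order. The following construction involves neither these constants nor a hyperprior. It maximizes over an exact confidence set, in the manner of \cite{BB94}, and evaluates the difference of posterior means directly, as suggested in a remark of \cite{CLH22}.

Let $q(\eta)$ be the $(1-\delta')$-quantile of $\ell_{\hat\eta}$ when $\eta_0=\eta$. It can be approximated by simulating $\mathbf z\sim\mathcal N(0,P_\eta)$. Define
\begin{align*}
\mathcal C^\star&=\{\eta:\ \ln p(\mathbf y|\hat\eta)-\ln p(\mathbf y|\eta)\le q(\eta)\},\\
r_l&=\sup_{\eta\in\mathcal C^\star}\left(|\hat g_l(\hat\eta)-\hat g_l(\eta)|+\mu_\delta\Sigma_{l,l}(\eta)^{1/2}\right).
\end{align*}
The set $\mathcal C^\star$ satisfies \eqref{eq:set} for every fixed $\eta_0$. By \eqref{eq:cs}, $r_l$ never exceeds the bound \eqref{eq:old} computed for this set. Its validity is standard, and Lemma~\ref{lm:unif} adds guarantees on its size.

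\begin{thm}\label{thm:set}
Let $\mathcal C=\mathcal C^\star$ and let \eqref{eq:env} hold. For every $\eta_0\in\mathbb H$:
\begin{enumerate}
\item $\mathbb P(|\hat g_l(\hat\eta)-g_l|\le r_l)\ge(1-\delta)(1-\delta')$.
\item With $\alpha=\delta'$, $\mathbb P(r_l\le(\mu_\delta+3\kappa_l)\sigma_l)\ge1-2\delta'$.
\item If $n$ is fixed, $K_0\succ0$, and $\Sigma^{\rm LS}\to0$, then $r_l/\Sigma_{l,l}(\eta_0)^{1/2}\to\mu_\delta$ in probability.
\end{enumerate}
\end{thm}
\begin{proof}
Part 1 follows from \eqref{eq:set} and the last paragraph of the previous proof.

For any $\alpha\le\delta'$, Lemma~\ref{lm:unif} gives $q(\eta)\le2L$ for all $\eta$. Hence $\ell_\eta\ge-2L$ on $\mathcal C^\star$, and \eqref{eq:unif} implies
\begin{equation}
(\mathbf b_\eta^\top\mathbf z)^2\le40Lw_\eta,\quad d_\eta\le16L\quad\text{for all }\eta\in\mathcal C^\star.
\label{eq:onC}
\end{equation}
If also $\eta_0\in\mathcal C^\star$, then \eqref{eq:w} gives $|\hat g_l(\hat\eta)-\hat g_l(\eta)|\le2\sqrt2\kappa_l\sigma_l$ on $\mathcal C^\star$. This proves part 2.

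In part 3, $W_0\to0$ while $L$ stays fixed. By \eqref{eq:onC}, $W_\eta\preceq e^{16L}W_0\to0$ uniformly on $\mathcal C^\star$. Thus $\Sigma_{l,l}(\eta)/\norm{\mathbf a}^2\to1$ on $\mathcal C^\star$ and at $\eta_0$. Lemma~\ref{lm:var} with $\bar\Sigma=\Sigma^{\rm LS}$ gives $w_\eta\le(\varepsilon^2+o(1))\norm{\mathbf a}^2$. So, with probability at least $1-\alpha$, the ratio in part 3 is within $2\varepsilon\sqrt{40L}+o(1)$ of $\mu_\delta$. Finally, $r_l$ does not depend on $\alpha$ or $\varepsilon$, and $\varepsilon\sqrt L\to0$ as $\varepsilon\to0$.
\end{proof}

\section{Optimality of the Scaling Factor}
Among the many slow decay rates available to the estimator, one may fit the noise well enough to be preferred to the true rate. The true impulse response is then shrunk almost to zero, although it stands well above the noise. The next theorem shows that this forces the iterated logarithm.

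\begin{thm}\label{thm:low}
Let the input be a unit impulse, $N=n$, and $\sigma=1$, so that $\Phi=\Sigma^{\rm LS}=I$. Let $\varrho\in(0,1)$ and $\Lambda=\ln\ln n$. For each of the three kernels and all sufficiently large $n$,
\[
\mathbb P\left(|\hat g_0(\hat\eta)-g_0|\le\frac{\varrho^{3/2}}{100}\sqrt{\ln\ln n}\right)\le\varrho
\]
whenever $\varrho\Lambda/800\le c_0\le\varrho\Lambda/400$ and $\lambda_0\le1/2$.
\end{thm}
\begin{proof}
Here $\mathbf z=\mathbf g+\mathbf v$ and $\tr K_0\le2c_0$. ``With high probability'' (w.h.p.) means with probability tending to one, uniformly over the stated $\eta_0$. For $K\succeq0$ and $W=(I+K)^{-1}$, let
\[
f(K)=\tfrac12\mathbf z^\top(I-W)\mathbf z-\tfrac12\ln\det(I+K),
\]
so that $\ell_\eta=f(K(\eta))-f(K_0)$. The derivative of $f$ in a direction $E$ is
\begin{equation}
\tfrac12\mathbf z^\top WEW\mathbf z-\tfrac12\tr(WE).
\label{eq:der}
\end{equation}
Its mean is $\frac12\tr(WEW(K_0-K))$, and its standard deviation is at most $\norm{P_0}\norm{E}_F$. We also use
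\begin{equation}
\tfrac c3\lambda^{3\max(i,k)}\le K_{i,k}(\eta)\le c\lambda^{\max(i,k)},
\label{eq:entry}
\end{equation}
where, for DI kernels, the lower bound applies only to $i=k$.

\textit{Step 1: some slow kernel fits the noise.} Put $D=\Lambda/100$, $\omega=\lceil\ln^2n\rceil$, and $J=\lceil\sqrt{\ln n}\rceil$. For $1\le j\le J$, let $T_j=\omega^{2j}$. The index sets $I_j=[T_j/\omega,T_j\omega)$ are disjoint and lie below $n$ for large $n$. Let $K_j=K(c_j,e^{-1/T_j})$, and let $\tilde K_j$ be obtained by setting the entries outside $I_j\times I_j$ to zero. Choose $c_j$ so that the eigenvalues $k_i$ of $\tilde K_j$ satisfy
\[
\tfrac12\textstyle\sum_i\left(k_i-\ln(1+k_i)\right)=D.
\]
Since $k-\ln(1+k)\ge k^2/(2+2k)$, the norm $\phi_j=\lVert\tilde K_j\rVert_F$ satisfies $\phi_j^2/(1+\phi_j)\le4D$, so $\phi_j\le4D+1$.

Let $X_j$ be $f(\tilde K_j)$ evaluated at $\mathbf v$ instead of $\mathbf z$. The $X_j$ are independent, and $e^{X_j}$ is the density of $\mathcal N(0,I+\tilde K_j)$ relative to the law of $\mathbf v$. Under $\mathcal N(0,I+\tilde K_j)$, the variable $Y=X_j-D$ is distributed as $\frac12\sum_ik_i(\xi_i^2-1)$ with independent standard normal $\xi_i$. Hence $\mathbb EY=0$, $\mathbb EY^2=\phi_j^2/2$, and $\mathbb EY^4\le15(\mathbb EY^2)^2$. H\"older's inequality gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/15$, so $Y>0$ has probability at least $(\mathbb E|Y|)^2/(4\mathbb EY^2)\ge1/60$. By Chebyshev's inequality, $Y>8\phi_j$ has probability at most $1/128$. Changing the measure back,
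\[
\mathbb P(X_j\ge D)\ge e^{-D-8\phi_j}/120\ge(\ln n)^{-0.33}/C.
\]
By independence, $\max_jX_j\ge D$ w.h.p.

By \eqref{eq:entry}, $\norm{K_j}_F^2\ge c_j^2T_j^2/C$ and $\lVert K_j-\tilde K_j\rVert_F^2\le Cc_j^2T_j^2/\omega$, with $T_j$ in place of $T_j^2$ for DI kernels. It follows that $\norm{K_j}_F\le C\Lambda$ and $\lVert K_j-\tilde K_j\rVert_F\le C\Lambda/\sqrt\omega$. Integrating \eqref{eq:der} along a segment gives
\[
\textstyle\sum_j\mathbb E|f(K_j)-f(\tilde K_j)|\le CJ\Lambda^2/\sqrt\omega\to0.
\]
Also, $|f(\tilde K_j)-X_j|\le(\norm{\mathbf z}+\norm{\mathbf v})(\sum_{i\ge\omega}g_i^2)^{1/2}$ for all $j$. This tends to zero in probability, because the sum has mean at most $2c_02^{-\omega}$. Therefore $f(K(\hat\eta))\ge D-1$ w.h.p.

\textit{Step 2: the true kernel fits less well.} The value $f(K_0)$ is at most $\frac12\mathbf z^\top(I-W_0)\mathbf z$, which is nonnegative with mean $\frac12\tr K_0\le\varrho D/4$. By Markov's inequality and Step 1,
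\begin{equation}
\ell_{\hat\eta}\ge\Lambda/200-1
\label{eq:gain}
\end{equation}
with probability at least $1-\varrho/2-o(1)$.

\textit{Step 3: such a gain forces a small $\hat c$.} Lemma~\ref{lm:unif} with $\alpha=1/\ln n$ and $\varepsilon=1$ gives $d_{\hat\eta}\le C\Lambda$ w.h.p. Since $\norm{K(\eta)-K_0}_F\le\norm{P_0}d_\eta e^{d_\eta}$, there is an absolute $A>0$ such that, w.h.p.,
\begin{equation}
\hat c/3\le\norm{K(\hat\eta)}_F\le(\ln n)^A.
\label{eq:frob}
\end{equation}
Let $T=(\ln n)^{2A+4}$ and $n'=\lceil T\ln^2n\rceil$. Suppose that $\hat\lambda\le e^{-1/T}$. Outside the leading $n'\times n'$ block, the entries of $K(\hat\eta)$ and $K_0$ are then at most $3(\ln n)^Ae^{-\ln^2n}$. As $\norm{\mathbf z}^2\le2n$ w.h.p., \eqref{eq:der} shows that deleting them changes $\ell_{\hat\eta}$ by $o(1)$. What remains is a log likelihood ratio of the same problem with $n'$ in place of $n$. By Lemma~\ref{lm:unif} with $\alpha=1/\Lambda$, all these ratios are at most $C\ln\Lambda$ w.h.p. This contradicts \eqref{eq:gain}.

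Up to an event of vanishing probability, \eqref{eq:gain} thus implies $\hat\lambda>e^{-1/T}$. At least $T$ diagonal entries of $K(\hat\eta)$ are then at least $\hat ce^{-3}/3$, and \eqref{eq:frob} gives $\hat c\le C/\ln^2n$.

\textit{Step 4: a small $\hat c$ forces a small estimate.} For fixed $\eta$, $\hat g_0(\eta)$ is centered Gaussian with variance at most $c\norm{P_0}$, because $(I-W_\eta)^2\preceq K(\eta)$. The product $\hat g_0(\eta)\det P_\eta$ is a polynomial in $\eta$ of degree at most $3n^2$. As functions of $\mathbf z$, the powers $\hat g_0(\eta)^k$ therefore span a space of dimension at most $(3n^2k+1)^2$. Inequality \eqref{eq:dim} in Appendix~\ref{ap:unif} yields
\[
\mathbb E\sup_{\eta:\,c>0}\left(\frac{\hat g_0(\eta)^2}{c\norm{P_0}}\right)^k\le(3n^2k+1)^2(2k)^k.
\]
Taking $k=\lceil\ln n\rceil$ shows that $\hat g_0(\hat\eta)^2\le C\hat c\Lambda\ln n$ w.h.p.

By Steps 2 to 4, $|\hat g_0(\hat\eta)|\le1$ with probability at least $1-\varrho/2-o(1)$. The Gaussian variable $g_0$ has variance at least $\varrho\Lambda/2400$, so $|g_0|\le1+\varrho^{3/2}\sqrt\Lambda/100$ has probability at most $0.4\varrho+o(1)$. Adding the two probabilities proves the theorem.
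\end{proof}

In this example $\sigma_l\le1$ for every choice of $\mathcal C$. Hence no constant factor is valid in general, including the choice $\bar\mu=\mu_\delta$ used in the simulations of \cite{YS23}. Moreover, a deterministic factor below $\mu_\delta$ cannot give coverage $1-\delta$. Indeed, the posterior is Gaussian, and $\Sigma(\eta_0)\to\Sigma^{\rm LS}$ as $c_0\to\infty$ with $0<\lambda_0<1$.

Consequently, for $\delta\le1/2$ and $\delta'\le\delta/3$, the smallest deterministic factor that gives coverage $1-\delta$ for all inputs and all $\eta_0$ is, up to absolute constants,
\[
\sqrt{\ln(1/\delta)+\ln\ln(3n)}.
\]

\begin{rmk}
Theorem~\ref{thm:main} fails for general regression matrices. Take the DI kernel, $\sigma=1$, $\lambda_0=0$, and a diagonal $\Phi$ with $\Phi_{i,i}^2=e^{M(2ni-i^2)}$. The law of $\mathbf z$ does not depend on $M$; let $M\to\infty$. The numbers $k_i=c\lambda^i\Phi_{i,i}^2$ can be made equal to $e^{-M(i-j)^2}$ for any $j$, so the maximum of $f(\operatorname{diag}(k_i))$ eventually exceeds $\max_jz_j^2/4-1$. At the maximizer, $k_i\le e^{\norm{\mathbf z}^2}$ and $k_0k_j\le e^{-2M}k_1k_{j-1}$ for $j\ge2$. Along any sequence on which $k_0$ stays away from zero, the maximum is therefore at most $(z_0^2+z_1^2)/2+o(1)$. If $c_0$ is a small multiple of $\ln n$ and $n$ is large, this forces $\hat g_0(\hat\eta)\to0$ with probability close to one. The error is then of order $\sqrt{\ln n}$, while $\Sigma^{\rm LS}_{0,0}=1$.
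\end{rmk}

\section{Conclusions}
For DI, TC, and SS kernels tuned by marginal likelihood, the worst-case posterior standard deviation has to be scaled by a factor of order $\sqrt{\ln(1/\delta)+\ln\ln n}$, and no larger order is needed for any input. A bound of this size is available without a hyperprior, and it approaches the bound with known hyperparameters as the data become informative.

As in \cite{YS23}, the analysis assumes a correct kernel structure and a known noise variance. The sharp constant in front of the iterated logarithm and the case of closed-loop data remain open.

\appendices

\section{Kernel Representations and Proof of Lemma~\ref{lm:env}}\label{ap:ker}
Let $\beta=-\ln\lambda\in(0,\infty)$. For $\xi\in\mathbb R^n$, put
\[
F(s)=\sum_{i\le s}\xi_i,\qquad G_\beta(s)=\int_0^se^{-\beta r}F(r)\,dr.
\]
For $0<T\le\infty$, define the symmetric matrix $\K_T(\beta)$ by
\[
\xi^\top\K_T(\beta)\xi=
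\begin{cases}
\sum_{i<T}e^{-\beta i}\xi_i^2&\text{(DI)},\\
\int_0^Te^{-\beta s}F(s)^2\,ds&\text{(TC)},\\
\int_0^Te^{-\beta s}G_\beta(s)^2\,ds&\text{(SS)}.
\end{cases}
\]
For finite $T$ this also makes sense at $\beta=0$. Then $K(\eta)=c\beta^\nu\K_\infty(\beta)$ with $\nu=0,1,3$, respectively. For SS kernels, this follows by substituting $x=e^{-\beta s}$ in $K_{i,j}=c\int_0^1(\lambda^i-x)_+(\lambda^j-x)_+dx$. Direct integration gives
\begin{equation}
c\beta^\nu\K_1(\beta)=x\,\mathbf e_0\mathbf e_0^\top\quad\text{with}\quad\tfrac c3(1-\lambda)^3\le x\le c.
\label{eq:K0}
\end{equation}

\textit{Proof of Lemma~\ref{lm:env}.} For DI and TC kernels, $\K_\infty$ is nonincreasing in $\beta$, which gives the claim. For SS kernels, let $H(s)=\int_0^sG_\beta$. Then $\partial_\beta G_\beta=H-sG_\beta$, and integration by parts gives
\[
\partial_\beta\,\xi^\top\K_\infty\xi=\int_0^\infty e^{-\beta s}\left(\beta H^2-3sG_\beta^2\right)ds.
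\]
Since $H(s)^2\le s\int_0^sG_\beta^2$, Fubini's theorem bounds the contribution of $\beta H^2$ by $\int_0^\infty(s+1/\beta)e^{-\beta s}G_\beta^2\,ds$. Hence $\partial_\beta\K_\infty\preceq\K_\infty/\beta$, so $K/\beta^4=c\K_\infty/\beta$ is nonincreasing in $\beta$. This proves the lemma.

Three more properties are needed. For finite $T$, $\K_T$ is an entire function of $\beta$, and for $\beta>0$, $h\ge0$, and $j\ge1$,
\begin{gather}
\pm\partial_\beta^j\K_T(\beta)\preceq(5T)^j\K_T(\beta),\label{eq:K1}\\
(\K_\infty-\K_T)(\beta+h)\preceq(1+2h/\beta)^2e^{-hT}\K_\infty(\beta),\label{eq:K2}\\
\K_\infty(\beta)\preceq C\,\K_{n+1/\beta}(\beta).\label{eq:K3}
\end{gather}
The first two are immediate for DI and TC kernels. For SS kernels, let $\psi_\beta(s)=e^{-\beta s/2}G_\beta(s)$. Integrating $G_{\beta+h}(s)=\int_0^se^{-hr}dG_\beta(r)$ by parts gives
\begin{multline*}
\psi_{\beta+h}(s)=e^{-3hs/2}\psi_\beta(s)\\
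+h\int_0^se^{-h(r+s/2)}e^{-\beta(s-r)/2}\psi_\beta(r)\,dr.
\end{multline*}
In $L^2[0,T]$, the norms of the Taylor coefficients in $h$ are bounded by the coefficients of $(1+hT)e^{3hT/2}\norm{\psi_\beta}$, and hence by those of $e^{5hT/2}\norm{\psi_\beta}$. Squaring gives \eqref{eq:K1}. For $s\ge T$ and $h\ge0$, both exponentials involving $h$ are at most $e^{-hT/2}$, and convolution with $e^{-\beta s/2}$ has norm at most $2/\beta$ on $L^2[0,\infty)$. This gives \eqref{eq:K2}.

Property \eqref{eq:K3} is trivial for DI kernels. Otherwise, the substitution $t=1-e^{-\beta(s-n)}$ turns the integral over $s\ge n$ into the integral of a squared affine function over $[0,1]$. This is at most $C$ times its integral over $[0,1-1/e]$, which corresponds to $n\le s\le n+1/\beta$.

\section{Covering the Hyperparameter Set}\label{ap:cells}
\begin{lm}\label{lm:cells}
There is an absolute $m_0$ such that, for every integer $m\ge m_0+\ln n$, the set
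\[
\mathbb H_m=\{\eta:\ c>0,\ 0<\lambda<1,\ e^{-m}P_0\preceq P_\eta\preceq e^mP_0\}
\]
is a union of at most $Cm^3$ cells with the following properties.
\begin{enumerate}
\item[(i)] $W_\eta\preceq1.1W_{\eta'}$ for all $\eta,\eta'$ in the cell.
\item[(ii)] There is a symmetric matrix polynomial in four variables, of degree at most $Cm^2$, which for each $\eta$ in the cell takes a value $\tilde W_\eta$ with
\[
W_\eta\preceq\tilde W_\eta\preceq(1+e^{-m})W_\eta,\qquad\tilde W_\eta\preceq I.
\]
\end{enumerate}
\end{lm}
\begin{proof}
Write $[A]=\Gamma A\Gamma$, $K=K(\eta)$, and $\tau=e^{-2m}$. The constant $m_0$ is taken large enough for all the estimates below.

\textit{Step 1: inversion.} Suppose that, on a subset of $\mathbb H_m$, there are a fixed $B\succeq0$ and a matrix polynomial $\tilde K$, of degree at most $2m+1$ in at most two functions of $\eta$, such that
\begin{equation}
B\preceq\tilde K\preceq1.05B.
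\label{eq:ca}
\end{equation}
Let $Z=(I+[B])^{-1/2}$ and $A=Z[\tilde K-B]Z$, so that $0\preceq A\preceq0.05I$. The polynomial
\[
\tilde W=Z\sum_{j=0}^{2m}(-A)^jZ=Z(I+A^{2m+1})(I+A)^{-1}Z
\]
has degree at most $Cm^2$ and satisfies
\begin{equation}
\tilde W\preceq I,\quad(1-\tau)(I+[\tilde K])\preceq\tilde W^{-1}\preceq I+[\tilde K].
\label{eq:neu}
\end{equation}
Suppose in addition that
\begin{equation}
0\preceq[K-\tilde K]\preceq3\tau P_\eta.
\label{eq:cb}
\end{equation}
Then (ii) follows from \eqref{eq:neu}, and (i) follows from $(1-3\tau)P_\eta\preceq1.05(I+[B])\preceq1.05P_{\eta'}$. In particular, the points with $\norm{[K]}\le\tau$ form one cell, with $\tilde K=B=0$.

\textit{Step 2: the range of $c$.} Let $\mathbb G$ consist of the points of $\mathbb H_m$ with $\norm{[K]}>\tau$ and $\beta\ge\tau^4$. If it is empty, proceed to Step 5. The columns of $\Phi$ are truncated shifts of the first one, so
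\[
\norm{\Gamma}^2\le\tr\Gamma^2\le n\norm{\Gamma\mathbf e_0}^2.
\]
This is the only use of the structure of $\Phi$. By \eqref{eq:K0}, $\frac c3(1-\lambda)^3\mathbf e_0\mathbf e_0^\top\preceq K\preceq cnI$. So on $\mathbb G$, $\norm{[K]}$ equals $c\norm{\Gamma\mathbf e_0}^2$ up to a factor $e^{Cm}$. Since $\norm{[K]}=\norm{P_\eta}-1>\tau$, it also equals $\norm{P_0}$ up to such a factor. Hence $\ln c$ stays in an interval of length $Cm$ on $\mathbb G$.

\textit{Step 3: truncation.} Let $h_0=\tau^4/4$. Pick $\eta'\in\mathbb G$ with $\beta'\le\inf_{\mathbb G}\beta+h_0$, and set $\beta_*=\beta'-2h_0\ge2h_0$. Every $\eta\in\mathbb G$ has $h:=\beta-\beta_*\ge h_0$. As $2h_0(n+1/\beta_*)\le2$, properties \eqref{eq:K3} and \eqref{eq:K1} give $\K_\infty(\beta_*)\preceq C\K_\infty(\beta')$. By Step 2,
\[
c\beta_*^\nu[\K_\infty(\beta_*)]\preceq C(c/c')P_{\eta'}\preceq e^{Cm}P_\eta.
\]
Using \eqref{eq:K2} at $\beta_*$ and $1/\beta_*\le e^{Cm}$, we obtain
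\begin{equation}
0\preceq[K-c\beta^\nu\K_T(\beta)]\preceq e^{Cm}(1+h)^5e^{-hT}P_\eta.
\label{eq:tail}
\end{equation}
For suitable absolute $C_1,C_2\ge1$, the right-hand side is at most $\tau P_\eta$ in two cases: when $h\ge C_1m$ and $T=1$, and when $h\le C_1m$ and $hT\ge C_2m$.

\textit{Step 4: cells in $\mathbb G$.} For $h\ge C_1m$, take $\tilde K=x\mathbf e_0\mathbf e_0^\top$ from \eqref{eq:K0}, where $c/4\le x\le c$. Split the range of $x$ into $Cm$ intervals with endpoint ratio at most $1.05$. Conditions \eqref{eq:ca} and \eqref{eq:cb} hold on each of them.

Cover the remaining range $h_0\le h\le C_1m$ by $Cm$ intervals $[h',2h']$, and on each take $T=C_2m/h'$. Split the interval into $Cm$ pieces of length at most $1/(1000T)$. On $[h',2h']$, $\beta$ varies by a factor of at most two, so the range of $\bar c=c\beta^\nu$ splits into $Cm$ intervals with endpoint ratio at most $1.01$. This gives $Cm^3$ rectangles in $(\bar c,\beta)$.

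Consider one rectangle, with lower corner $(\bar c_1,\beta_1)$. Let $Q$ be the Taylor polynomial of $\K_T$ at $\beta_1$ of degree $2m$. By \eqref{eq:K1},
\begin{gather*}
0.99\K_T(\beta_1)\preceq\K_T(\beta)\preceq1.01\K_T(\beta_1),\\
\pm(Q(\beta)-\K_T(\beta))\preceq\tau\K_T(\beta).
\end{gather*}
Thus $\tilde K=(1-\tau)\bar cQ(\beta)$ lies between $(1-2\tau)\bar c\K_T(\beta)$ and $\bar c\K_T(\beta)$. It satisfies \eqref{eq:ca} with $B=0.98\bar c_1\K_T(\beta_1)$, and it satisfies \eqref{eq:cb} by \eqref{eq:tail}.

\textit{Step 5: the range $\beta<\tau^4$.} We first show that there are $x_0,x_1,x_2\ge0$, depending on $\eta$, such that the matrix defined by
\[
\xi^\top K^\flat\xi=x_0^2\,\xi^\top\K_n(0)\xi+\int_0^1\left(x_1G_0(n)+tx_2F(n)\right)^2dt
\]
satisfies $(1-C\tau)K\preceq K^\flat\preceq K$. By rescaling, a two-sided relative error of $C\tau$ is enough. For DI and TC kernels, this is achieved by replacing the exponential weight by one on $[0,n]$.

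For SS kernels, replace $G_\beta$ by $G^\flat$, where $G^\flat=G_0$ on $[0,n]$ and $G^\flat(s)=G_0(n)+F(n)\int_n^se^{-\beta r}dr$ for $s>n$. The substitution used for \eqref{eq:K3} produces the stated form. Everywhere, $|G_\beta-G^\flat|\le\beta n\int_0^n|F|$. Since $G_0$ has slope $F(i)$ on $[i,i+1]$, we have $\int_0^nF^2\le12\int_0^nG_0^2$. Hence, in $L^2(e^{-\beta s}ds)$,
\[
\lVert G_\beta-G^\flat\rVert\le4\sqrt{\beta n^3}\,\lVert G^\flat\rVert\le\tau\lVert G^\flat\rVert,
\]
as required.

Let $M_j$ be the fixed matrix obtained from $K^\flat$ by setting $x_j=1$ and the other two parameters to zero. As $\int_0^1(p+qt)^2dt\ge\max(p^2,q^2)/12$, we have $x_j^2M_j\preceq12K^\flat$. Therefore
\[
s_j:=x_j\lVert P_0^{-1/2}[M_j]P_0^{-1/2}\rVert^{1/2}\le4e^{m/2}.
\]
Split the range of each $s_j$ into $[0,\tau]$ and $Cm$ intervals with endpoint ratio at most $1.001$. This gives $Cm^3$ sets. If $s_j\le\tau$, then $x_j^2[M_j]\preceq\tau P_\eta$ for every $\eta\in\mathbb H_m$. Between two points $\eta,\eta'$ of one set, the triangle inequality thus shows that $\norm{\xi}_{I+[K^\flat]}$ changes by at most
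\[
\sum_j|x_j-x_j'|\norm{\xi}_{[M_j]}\le3\left(0.001\sqrt{12}+\sqrt\tau\right)\norm{\xi}_{P_\eta}.
\]
This proves (i).

For (ii), take $\tilde K=x_0^2M_0$, or $\tilde K=0$ on the sets with $s_0\le\tau$. Then \eqref{eq:ca} holds, and Step 1 gives a polynomial $W'$ in $x_0^2$ satisfying \eqref{eq:neu}. Write $[K^\flat-x_0^2M_0]=U\Xi U^\top$, with a fixed $n\times2$ matrix $U$ and $\Xi\succeq0$. By the Woodbury identity,
\[
\tilde W_\eta:=\left(W'^{-1}+U\Xi U^\top\right)^{-1}=W'-W'UXU^\top W'
\]
for a symmetric $2\times2$ matrix $X$. This is a polynomial of degree at most $Cm^2$ in $x_0^2$ and the three entries of $X$. By \eqref{eq:neu}, $\tilde W_\eta\preceq I$ and $(1-C\tau)P_\eta\preceq\tilde W_\eta^{-1}\preceq P_\eta$, which proves (ii).
\end{proof}

\section{Proof of Lemma~\ref{lm:unif}}\label{ap:unif}
Let $\mathcal V$ be a finite-dimensional space of polynomials in a nondegenerate Gaussian vector, with $L^2$-orthonormal basis $(h_i)$. Every $h\in\mathcal V$ satisfies $h^2\le\mathbb E(h^2)\sum_ih_i^2$ pointwise. Hence, for any $\mathcal F\subseteq\mathcal V$,
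\begin{equation}
\mathbb E\sup_{h\in\mathcal F}h^2\le\dim\mathcal V\cdot\sup_{h\in\mathcal F}\mathbb Eh^2.
\label{eq:dim}
\end{equation}
This yields a bound on the Shtarkov integral \cite{Sht87} that does not depend on $n$.

\begin{lm}\label{lm:poly}
Let $D,\rho\ge1$. Let $\mathcal W$ be a set of positive definite values of one matrix polynomial of degree at most $D$ in five variables. Suppose that $\Omega\preceq\frac54\Omega'$ and $d(\Omega,\Omega')\le\rho$ for all $\Omega,\Omega'\in\mathcal W$. Then $\int\sup_{\Omega\in\mathcal W}\varphi_\Omega\le C(D\rho^2)^5$.
\end{lm}
\begin{proof}
After a linear change of coordinates, $I\in\mathcal W$. Then $A=\Omega-I$ satisfies $\norm{A}\le1/4$ and $\norm{A}_F^2\le2\rho^2$. Let $\xi\sim\mathcal N(0,I)$ and $f=(\tr A-\xi^\top A\xi)/4$. We have
\[
\sqrt{\varphi_\Omega/\varphi_I}=e^f/\lVert e^f\rVert_{L^2},\qquad\lVert e^f\rVert_{L^2}\ge1,
\]
the latter by Jensen's inequality. Since $-\frac12\ln(1-2t)-t\le2t^2$ for $|t|\le1/4$, we also have $\mathbb Ee^{4|f|}\le2e^{4\rho^2}$. With $k_0=\lceil3\rho^2\rceil$, the inequality $|f|^k/k!\le2^{-k}e^{2|f|}$ gives
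\[
\lVert f^k/k!\rVert_{L^2}\le\sqrt2\,2^{k_0-k}.
\]
Expand $e^f/\lVert e^f\rVert_{L^2}$ in powers of $f$. The sum of the terms with $k\le k_0$ has $L^2$ norm at most $1+\sqrt2$. As $\Omega$ varies, all powers of $f$ up to the $k$th lie in one space of dimension at most $(Dk+1)^6$, and for each fixed $k$ the power $f^k$ lies in a space of dimension at most $(Dk+1)^5$, spanned by its coefficients as a polynomial in the five variables. The partial sum $\sum_{k\le k_0}f^k/k!$ is itself one polynomial of degree at most $Dk_0$ in these variables, so it too lies in a space of dimension at most $(Dk_0+1)^5$. Apply \eqref{eq:dim} to the normalized partial sum and to each later term. This bounds $\lVert\sup_\Omega\sqrt{\varphi_\Omega/\varphi_I}\rVert_{L^2}$ by
\[
3(Dk_0+1)^{5/2}+\sqrt2\sum_{k>k_0}2^{k_0-k}(Dk+1)^{5/2},
\]
which is at most $C(Dk_0)^{5/2}$. Squaring proves the lemma.
\end{proof}

We now prove Lemma~\ref{lm:unif}. Both inequalities in \eqref{eq:unif} are preserved under limits in $\eta$. It therefore suffices to consider $c>0$ and $0<\lambda<1$, where $w_\eta>0$. For such $\eta$, \eqref{eq:unif} is equivalent to $Y_\eta\le L$, where
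\[
Y_\eta=\frac{\ell_\eta}2+\frac{d_\eta}8+\frac{(\mathbf b_\eta^\top\mathbf z)^2}{20w_\eta}.
\]
By Markov's inequality, it is enough to show that
\begin{equation}
\mathbb E\sup_\eta e^{Y_\eta}\le C\ln^{23}(3n/\varepsilon).
\label{eq:goal}
\end{equation}

\textit{Change of measure.} Let $e^{s_i}$ be the eigenvalues of $W_0^{-1}W_\eta$, so that $d_\eta^2=\sum_is_i^2$. The function $t\mapsto\ln\cosh\sqrt t$ is concave and vanishes at zero, so it is subadditive. Hence
\[
\sqrt{\varphi_{W_0}\varphi_{W_\eta}}=\frac{\varphi_{\Omega_\eta}}{\prod_i\sqrt{\cosh(s_i/2)}}\le\sqrt2\,e^{-d_\eta/4}\varphi_{\Omega_\eta}.
\]
Let $\Omega_\eta'=\Omega_\eta-\mathbf b_\eta\mathbf b_\eta^\top/(10w_\eta)$. Since $\mathbf b_\eta\mathbf b_\eta^\top\preceq w_\eta\Omega_\eta$, we have $0.9\Omega_\eta\preceq\Omega_\eta'\preceq\Omega_\eta$. The perturbation has rank at most one, so $\det\Omega_\eta'\ge0.9\det\Omega_\eta$. It follows that
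\begin{equation}
\varphi_{W_0}e^{Y_\eta}\le2e^{-d_\eta/8}\varphi_{\Omega_\eta'}.
\label{eq:tilt}
\end{equation}
Also $d(\Omega_\eta,\Omega_\eta')\le\ln(10/9)$, and $d(W_0,\Omega_\eta)\le d_\eta$ because $|\ln\frac{1+e^s}2|\le|s|$.

\textit{One cell.} Consider the shell $r-1\le d_\eta<r$ for an integer $r\ge1$. Set $m=r+\lceil m_1+2\ln(n/\varepsilon)\rceil$, where $m_1\ge m_0$ is a large absolute constant. The shell is contained in $\mathbb H_m$. Restrict $\eta$ to its intersection with one cell of Lemma~\ref{lm:cells}.

The matrix $E=\tilde W_\eta-W_\eta\succeq0$ satisfies $E\preceq I-W_\eta$ and $E\preceq2e^{-m}\Omega_\eta$. So, for all $\xi$,
\[
(\mathbf a^\top E\xi)^2\le2e^{-m}\Sigma_{l,l}(\eta)\norm{\xi}_{\Omega_\eta}^2\le\frac{2e^{-m_1}}{n^2}w_\eta\norm{\xi}_{\Omega_\eta}^2.
\]
Replace $W_\eta$ by $\tilde W_\eta$ in $\Omega_\eta$ and $\mathbf b_\eta$, leaving $w_\eta$ unchanged. By these estimates and $\mathbf b_\eta\mathbf b_\eta^\top\preceq w_\eta\Omega_\eta$, the resulting change in $\Omega_\eta'$ lies between $\pm Ce^{-m_1/2}\Omega_\eta'/n$. For large $m_1$, it thus lies between $\pm\Omega_\eta'/(200n)$. Multiplying the new matrix by $1-1/(200n)$ gives $\tilde\Omega_\eta$ with
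\[
\left(1-\tfrac1{100n}\right)\Omega_\eta'\preceq\tilde\Omega_\eta\preceq\Omega_\eta'.
\]
Consequently, $\varphi_{\Omega_\eta'}\le2\varphi_{\tilde\Omega_\eta}$ and $d(W_0,\tilde\Omega_\eta)\le r+1$. Property (i) and $1.1/(0.9\cdot0.99)<5/4$ give $\tilde\Omega_\eta\preceq\frac54\tilde\Omega_{\eta'}$. By property (ii), $\tilde\Omega_\eta$ is a value of one polynomial of degree at most $Cm^2$ in five variables, the fifth being $1/w_\eta$. Lemma~\ref{lm:poly} with $\rho=2r+2$ now gives $\int\sup_\eta\varphi_{\Omega_\eta'}\le Cm^{20}$.

\textit{Summation.} Each shell is covered by at most $Cm^3$ cells. By \eqref{eq:tilt},
\[
\mathbb E\sup_\eta e^{Y_\eta}\le C\sum_{r\ge1}e^{-r/8}\left(r+\ln(3n/\varepsilon)\right)^{23}.
\]
This implies \eqref{eq:goal} and completes the proof of Lemma~\ref{lm:unif}.

\begin{thebibliography}{99}
\bibitem{PD10} G. Pillonetto and G. De Nicolao, ``A new kernel-based approach for linear system identification,'' \emph{Automatica}, vol.~46, no.~1, pp.~81--93, 2010.
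\bibitem{COL12} T. Chen, H. Ohlsson, and L. Ljung, ``On the estimation of transfer functions, regularizations and Gaussian processes---revisited,'' \emph{Automatica}, vol.~48, no.~8, pp.~1525--1535, 2012.
\bibitem{YS23} M. Yin and R. S. Smith, ``Error bounds for kernel-based linear system identification with unknown hyperparameters,'' arXiv:2303.09842, March 2023.
\bibitem{CLH22} A. Capone, A. Lederer, and S. Hirche, ``Gaussian process uniform error bounds with unknown hyperparameters for safety-critical applications,'' in \emph{Proc. ICML}, 2022, pp.~2609--2624.
\bibitem{LHE23} J. O. L\"ubsen, C. Hespe, and A. Eichler, ``Towards safe multi-task Bayesian optimization,'' arXiv:2312.07281, 2023.
\bibitem{LE25} J. O. L\"ubsen and A. Eichler, ``An analysis of safety guarantees in multi-task Bayesian optimization,'' arXiv:2503.08555, 2025.
\bibitem{SBKD26} L. Simpson, K. Baumg\"artner, J. K\"ohler, and M. Diehl, ``Finite-sample bounds for multi-output system identification,'' arXiv:2603.19073, 2026.
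\bibitem{PCC18} G. Pillonetto, A. Car\`e, and M. C. Campi, ``Kernel-based SPS,'' \emph{IFAC-PapersOnLine}, vol.~51, no.~15, pp.~31--36, 2018.
\bibitem{JMLC22} Y. Ju, B. Mu, L. Ljung, and T. Chen, ``Asymptotic theory for regularized system identification part I: Empirical Bayes hyper-parameter estimator,'' arXiv:2209.12231, 2022.
\bibitem{RPPC15} D. Romeres, G. Prando, G. Pillonetto, and A. Chiuso, ``Classical vs. Bayesian methods for linear system identification: Point estimators and confidence sets,'' arXiv:1507.00543, 2015.
\bibitem{WS95} W. H. Wong and X. Shen, ``Probability inequalities for likelihood ratios and convergence rates of sieve MLEs,'' \emph{Ann. Statist.}, vol.~23, no.~2, pp.~339--362, 1995.
\bibitem{Bar02} A. Barvinok, ``Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits,'' \emph{Found. Comput. Math.}, vol.~2, pp.~393--412, 2002.
\bibitem{Har85} J. A. Hartigan, ``A failure of likelihood asymptotics for normal mixtures,'' in \emph{Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, vol.~II, 1985, pp.~807--810.
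\bibitem{Bha07} R. Bhatia, \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem{BB94} R. L. Berger and D. D. Boos, ``P values maximized over a confidence set for the nuisance parameter,'' \emph{J. Amer. Statist. Assoc.}, vol.~89, pp.~1012--1016, 1994.
\bibitem{Sht87} Y. M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol.~23, no.~3, pp.~175--186, 1987.
\end{thebibliography}

\end{document}
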